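\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Luck}{Luck}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Could I get there without the luck? Control from hindsight\\ under realizability and coverage by policy contribution analysis}
\author{Claude}
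\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hindsight methods learn from trajectories that were sorted, or kept, according to how they ended. In a stochastic environment such data overstate the agent's luck, and the coefficients of Counterfactual Contribution Analysis (COCOA) evaluate only the policy that collected them. We measure the contribution of a whole policy to an outcome, and learn it through a convex--concave game on relabeled transitions. Suppose that the data come from a known Markov policy with full support over horizon $H$, and that two finite function classes $\calM,\calF$ contain one saddle point of this game. Then $\widetilde O(C^4H^6\varepsilon^{-4}\log(|\calM||\calF|))$ trajectories suffice to compete with every policy whose successful trajectories the data cover within a factor $C$, one transition at a time. The error is at most $\varepsilon$ in \emph{log}-probability of success, averaged over the outcomes in the data. The bound has no further dependence on the number of outcomes or their rarity, needs no Bellman completeness, and holds when only successes were recorded. If the data-collecting policy ignores an exogenous distractor, that distractor costs only the logarithm of the number of candidate state decoders, even with stochastic dynamics over exponentially many latent states. In noisy construction tasks, random play provides the coverage automatically. In contrast, knowing COCOA's action-level coefficients up to one bit can leave the problem exponentially hard under polynomial coverage.
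\end{abstract}

\section{Introduction}

An agent that never obtains a particular reward still obtains some outcome in every episode. Hindsight methods try to turn these accidents into skills. They ask which actions made the observed outcome more likely \cite{hca,cocoa}, or treat that outcome as if it had been the goal \cite{her,gcsl}. Every trajectory is then informative, even when each individual outcome is exponentially rare.

The difficulty is that conditioning on an outcome selects favorable environment noise along with good actions. Imitating the selected actions, or running Q-learning on the selected transitions, can therefore give poor policies \cite{paster,brandfonbrener,blier}. Drawing goals independently of the transitions removes the bias, but then the drawn goals are almost never reached. Importance sampling over whole trajectories \cite{rauber} is unbiased too, but its variance can be exponential in the horizon.

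Counterfactual Contribution Analysis (COCOA) \cite{cocoa} suggests a better object to learn. Its contribution coefficients are \emph{ratios} of outcome probabilities, so both the rarity of an outcome and uncontrollable parts of the environment can cancel. Meulemans et al.\ identify three obstacles to using them more widely. The coefficients must be learned on-policy. It is unclear how to bootstrap them without reintroducing spurious contributions. And one would like \emph{latent learning}, in which experience without rewards prepares the agent for rewards it has not yet seen.

Building on COCOA, we give a learning guarantee that addresses these three obstacles together, for the objective of reaching a commanded outcome. We assign contributions to entire policies, and learn them through a game between a proposer and a critic. The learned policy needs almost no more luck than the best route that can be pieced together from transitions in the data (Theorem~\ref{thm:main}). The assumptions are a known Markov behavior policy and function classes that contain a single saddle point of the game.

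The main step in the proof is that \emph{one critic certifies every policy} (Lemma~\ref{lem:critic}). We therefore never have to represent the contributions of the policy that we output. This matters under distractors, because a learned policy may react to them and so have arbitrarily complicated contributions. It gives a polynomial bound for stochastic latent dynamics with exponentially many states under arbitrary exogenous noise, provided that the behavior policy ignores this noise (Theorem~\ref{thm:exo}). Finally, we prove that a model of the action-level coefficients cannot replace our realizability assumption (Theorem~\ref{thm:lower}).

\section{Background and notation}\label{sec:background}

We consider a finite Markov decision process (MDP) with horizon $H$, actions $\calA$, transition kernel $p$ and a fixed initial state $s_0$. States include the time index, and a random initial state can be modeled by one extra step. The \emph{outcome} $U$ is a function of $S_H$. This includes probabilistic encodings, whose noise can be placed in $S_H$.

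A policy $\pi(a\mid s,u)$ may depend on a commanded outcome $u$. We write $V^\pi(s,u)$ for the probability that $U=u$ when starting in $s$ and following $\pi(\cdot\mid\cdot,u)$. The same probability after a first action $a$ is $Q^\pi(s,a,u)$, and $V^\star=\max_\pi V^\pi$. The contribution coefficient of COCOA is
\begin{equation}
w^\pi(s,a,u)=\frac{Q^\pi(s,a,u)}{V^\pi(s,u)}-1 .
\end{equation}

\textbf{Hindsight data.} The behavior policy $\mu(a\mid s)>0$ is Markov and, except in Proposition~\ref{prop:behavior}, known. We observe $n$ independent trajectories. Each is distributed as if we first drew $U\sim\nu$ and then drew a trajectory of $\mu$ conditioned on ending in $U$. The distribution $\nu$ over reachable outcomes is arbitrary and unknown. Unfiltered, reward-free data correspond to $\nu(u)=V^\mu(s_0,u)$. A record of successes alone corresponds to a point mass.

We use $\P$ and $\E$ for this data distribution and write $X_t=(S_t,U)$. Bayes' rule gives
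\begin{equation}\label{eq:kernel}
\P\big(A_t=a,\,S_{t+1}=s'\mid X_t=(s,u)\big)=\mu(a\mid s)\,p(s'\mid s,a)\,\frac{V^\mu(s',u)}{V^\mu(s,u)} .
\end{equation}
The last factor is the source of hindsight bias \cite{usher}.

\textbf{Objective.} Additive errors are uninformative when success probabilities are tiny. We evaluate a policy by its \emph{surprisal}
\begin{equation}
\Sur(\pi)=\E_{U\sim\nu}\big[-\log V^\pi(s_0,U)\big],\qquad \Sur^\star=\min_\pi\Sur(\pi).
\end{equation}
For a single outcome, $\Sur(\pi)\le\Sur^\star+\varepsilon$ means $V^\pi\ge e^{-\varepsilon}V^\star$ at $s_0$. In general, Markov's inequality gives $V^\pi\ge e^{-\sqrt\varepsilon}\,V^\star$ at $s_0$ outside a set of outcomes of $\nu$-probability $\sqrt\varepsilon$. Table~\ref{tab:methods} compares the available guarantees.

\begin{table}[t]
\caption{Guarantees for learning to reach outcomes (details in App.~\ref{app:related}).}\label{tab:methods}
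\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method} & \textbf{Main requirement} & \textbf{Guarantee}\\ \midrule
COCOA \cite{cocoa} & on-policy coefficients & unbiased gradient\\
Hindsight imitation \cite{gcsl,brandfonbrener} & nearly deterministic dynamics & near-optimality\\
Success conditioning \cite{russo} & hindsight distribution & one improvement step\\
$\delta$-DQN, USHER \cite{blier,usher} & learned density of goals & unbiased updates\\
Offline goal-conditioned RL \cite{zhu} & coverage without relabeling & additive error\\ \midrule
Theorem~\ref{thm:main} & one saddle point, relabeled coverage & relative error\\ \bottomrule
\end{tabular}
\end{table}

\section{Policy contribution analysis}\label{sec:method}

We first extend contribution coefficients from actions to policies. We then describe what the data allow us to compete with, and give an objective that attains this benchmark. All remaining proofs are in App.~\ref{app:method}.

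\subsection{Policy contribution coefficients}

\begin{definition}[Policy contribution]
For a pair $x=(s,u)$ with positive probability in the data, the contribution of $\pi$ is $\rho^\pi(x)=V^\pi(x)/V^\mu(x)$.
\end{definition}

If $\pi$ takes action $a$ and then follows $\mu$, then $\rho^\pi=1+w^\mu(s,a,u)$. Since $\mu>0$, we have $V^\pi=0$ wherever $V^\mu=0$. Substituting Eq.~\ref{eq:kernel} into the Bellman equation of $V^\pi$ thus gives
\begin{equation}\label{eq:recursion}
\rho^\pi(X_t)=\E\left[\frac{\pi(A_t\mid X_t)}{\mu(A_t\mid S_t)}\,\rho^\pi(X_{t+1})\,\middle|\,X_t\right],\qquad \rho^\pi(X_H)=1 .
\end{equation}
This identity alone gives no learning guarantee. The coefficients can be exponentially large, and the usual analysis of regression onto Eq.~\ref{eq:recursion} needs a function class that is closed under the backup.

\subsection{Routes and the luck they need}

\begin{definition}[Route, luck, coverage]\label{def:route}
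A \emph{route} is a distribution $q$ over trajectories with $q\ll\P$, under which $U\sim\nu$. Its \emph{luck} is
\begin{equation}
\Luck(q)=\sum_{t<H}\E_q\log\frac{q(S_{t+1}\mid X_t,A_t)}{p(S_{t+1}\mid S_t,A_t)}\;\ge\;0 .
\end{equation}
The route is \emph{$C$-covered} if, at every time $t$, both of the following ratios are at most $C$:
\begin{equation}
M^q(x,a,x')=\frac{q(X_t=x,A_t=a,X_{t+1}=x')}{\P(X_t=x,A_t=a,X_{t+1}=x')},\qquad
m^q(x,a)=\frac{q(X_t=x,A_t=a)}{\P(X_t=x)\,\mu(a\mid s)} .
\end{equation}
\end{definition}

Luck measures how far the environment must depart from its usual behavior for the route to occur. Coverage concerns single transitions, so whole trajectories of a covered route can be exponentially rare in the data. Every policy $\pi$ with finite surprisal has a route $q^\pi$: draw $u\sim\nu$, command it, and condition on success.

\begin{proposition}\label{prop:luck}
For every policy $\pi$ with finite surprisal,
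\begin{equation}
\Sur(\pi)=\Luck(q^\pi)+\sum_{t<H}\E_{q^\pi}\log\big(1+w^\pi(S_t,A_t,U)\big),
\end{equation}
and the last sum is nonnegative. Moreover, $\Sur^\star=\min_q\Luck(q)$.
\end{proposition}

The surprisal of a policy thus splits into luck and the credit that COCOA assigns to its actions. Our benchmark is the least luck among covered routes. It equals $\Sur^\star$ when the route of an optimal policy is covered. The data distribution is itself a covered route once $C\ge1/\min\mu$, and its luck is zero if the dynamics are deterministic.

\subsection{A game whose solution minimizes luck}

Fix an accuracy $\varepsilon\in(0,1)$ and a coverage level $C\ge1$. Set
\begin{equation}\label{eq:parameters}
\Lambda=\log\frac{8CH}{\varepsilon},\qquad \alpha=\frac{\varepsilon}{8H\Lambda},\qquad \zeta=\frac{\varepsilon^2}{192\,C^2H^2\Lambda},
\end{equation}
and fix any $B\ge2H\Lambda$. A \emph{proposer} is a function $m(x,a)\in[\alpha,C]$. It plays the role of $m^q$ and defines the policy $\pi_m(a\mid x)\propto\mu(a\mid s)\,m(x,a)$. A \emph{critic} is a function $f(x)\in[-B,B]$ that vanishes at time $H$. It plays the role of $\log\rho$. With $\Delta_tf=f(X_{t+1})-f(X_t)$, the payoff on one trajectory is
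\begin{equation}\label{eq:payoff}
\ell(m,f)=f(X_0)+\sum_{t<H}\Big[\psi\big(m(X_t,A_t)\,e^{\Delta_tf}\big)+\sum_a\mu(a\mid S_t)\big(\alpha\log m(X_t,a)-m(X_t,a)\big)\Big],
\end{equation}
where $\psi(y)=y$ for $y\le C$ and $\psi(y)=C+C\log(y/C)$ for $y>C$. The function $\psi$ encodes the coverage constraint. It also keeps the payoff polynomially bounded, although $e^{\Delta_tf}$ may be exponentially large.

The expected payoff $L=\E\ell$ is continuous, concave in $m$ and convex in $f$. By the minimax theorem \cite{sion}, the game over \emph{all} proposers and critics has a saddle point $(m^*,f^*)$. We denote its value by $v$.

\begin{definition}[Realizable]\label{def:realizable}
Classes $\calM$ of proposers and $\calF$ of critics are \emph{realizable} if they contain functions $m^\circ$ and $f^\circ$ with $|\log m^\circ-\log m^*|\le\zeta$ and $|f^\circ-f^*|\le\zeta$ for some saddle point $(m^*,f^*)$.
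\end{definition}

\begin{theorem}\label{thm:main}
Let $\calM$ and $\calF$ be finite and realizable. Let $\hat L$ be the average of $\ell$ over
\begin{equation}\label{eq:n}
n\;\ge\;c\,\frac{C^4H^4B^2\Lambda^2}{\varepsilon^4}\,\log\frac{2|\calM||\calF|}{\delta}
\end{equation}
trajectories of hindsight data, where $c$ is an absolute constant. Let $\hat m$ maximize $\min_{f\in\calF}\hat L(m,f)$ over $m\in\calM$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:guarantee}
\Sur(\pi_{\hat m})\le\Luck(q)+\varepsilon\qquad\text{for every $C$-covered route $q$.}
\end{equation}
In particular, $\Sur(\pi_{\hat m})\le\Sur(\pi)+\varepsilon$ for every policy $\pi$ whose route is $C$-covered.
\end{theorem}

For $B=2H\Lambda$, the sample size is $\widetilde O(C^4H^6\varepsilon^{-4}\log(|\calM||\calF|/\delta))$. The average in Eq.~\ref{eq:guarantee} is over a fresh outcome from $\nu$. If $\nu$ is spread over exponentially many outcomes, the guarantee therefore concerns outcomes that never occurred during training.

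\textbf{Why does one saddle point suffice?} A proposer that does well against \emph{every} critic defines a good policy, because one of these critics is $\log\rho^{\pi_m}$. The class $\calF$ need not contain this critic. The following lemma shows that the single critic $f^*$ can stand in for all others.

\begin{lemma}\label{lem:critic}
For every proposer $m$ and every critic $f$,
\[
v-L(m,f)\;\le\;\frac{C}{\alpha}\,\big(v-L(m,f^*)\big).
\]
\end{lemma}

The reason is the term $\alpha\log m$ in the payoff. Against $f^*$, it charges the proposer $\alpha(r-1-\log r)$, where $r=m/m^*$. What any other critic can gain is controlled by the same function of $r$.

\subsection{Learning the contribution coefficients}

The estimator in Theorem~\ref{thm:main} searches over finite classes and need not be computationally efficient. For linear classes, an incremental algorithm suffices.

\begin{proposition}\label{prop:sgd}
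Let $\calM$ and $\calF$ be classes of proposers and critics that are linear in features of Euclidean norm at most one. Suppose that their parameter sets are compact and convex with diameter at most $R$, and that they contain a saddle point exactly. Run simultaneous projected gradient ascent and descent on $\ell$, with one trajectory per step. After $O(R^2C^4H^6\Lambda^4/\varepsilon^6)$ steps, the average proposer satisfies Eq.~\ref{eq:guarantee} in expectation.
\end{proposition}

The behavior policy can also be estimated.

\begin{proposition}\label{prop:behavior}
Let $\hat\mu$ be independent of the $n$ trajectories, with $\mu,\hat\mu\ge\kappa$, and let
$\iota=\sum_{t<H}\E\|\hat\mu(\cdot\mid S_t)-\mu(\cdot\mid S_t)\|_1$.
Take $B\ge2H\Lambda+H\log(1/\kappa)$, and use $\hat\mu$ in place of $\mu$ in $\hat L$ and in the output policy. Then Theorem~\ref{thm:main} holds with the additional error $(4C^2/\alpha+2C/\kappa)\,\iota$.
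\end{proposition}

For unfiltered data, fitting $\hat\mu$ is ordinary behavior cloning. For filtered data, outside knowledge of $\mu$ is needed in general. Already for $H=1$, the actions in successful episodes reveal only the product $\mu(a\mid s_0)\,Q^\mu(s_0,a,u)$, up to a constant.

\section{Analysis of hard environments}\label{sec:analysis}

We now give environments in which realizability and coverage can be verified, and one that shows the limits of action-level coefficients. The proofs are in App.~\ref{app:analysis}.

\subsection{Policy contributions are unaffected by exogenous distractors.}

Take a \emph{latent} MDP with states $Z_t$, whose outcome is a function of $Z_H$. A \emph{distractor} is a finitely-valued random variable $\Xi$. It is drawn independently in the first transition and has no effect on the latent dynamics. It may encode observation noise and the entire path of any background process, Markov or not.

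At times $t\ge1$ the agent sees only an observation $O_t$, which is a function of $(Z_t,\Xi)$. A known finite class $\Phi$ contains a decoder with $\phi(O_t)=Z_t$. This setting includes the exogenous block MDPs of \cite{ppe}, with no restriction on the latent dynamics.

\begin{theorem}\label{thm:exo}
Suppose that $\mu$ depends on the observation only through $Z_t$. Let $\calG$ be a finite set of proposer--critic pairs on latent states. Suppose that one pair is within $\zeta$ of a saddle point of the latent game, in the sense of Definition~\ref{def:realizable}. Form $\calM$ and $\calF$ by composing $\calG$ with $\Phi$, so that
\[
\log(|\calM||\calF|)\le2\log(|\Phi||\calG|).
\]
With $n$ as in Eq.~\ref{eq:n}, Eq.~\ref{eq:guarantee} holds with probability at least $1-\delta$ for every $C$-covered \emph{latent} route. The optimal surprisal equals that of the latent MDP.
\end{theorem}

There are two simple ways to obtain $\calG$.
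\begin{enumerate}
\item If the latent dynamics, $\mu$ and $\nu$ jointly belong to a known finite set $\calP$, take one saddle point for each element. Then $|\calG|\le|\calP|$, however many latent states there are.
\item If there are at most $S$ latent states per step and $J$ outcomes, take all tables of $\log m$ and $f$ on a grid of width $\zeta$. For $B=2H\Lambda$ this gives $\log|\calG|=O(HSJ|\calA|\Lambda)$, with no knowledge of the dynamics.
\end{enumerate}
We never identify the true decoder or model the distractor. The learned policy may depend on $\Xi$, and Lemma~\ref{lem:critic} certifies it nonetheless.

\subsection{Random play covers the optimal route in noisy construction tasks.}

In a \emph{construction task}, the state $(y_1,\dots,y_t,e_t)$ consists of the symbols $y_i\in\calY$ produced so far and a working state $e_t\in\calE$. Each transition appends a symbol and updates the working state. Its distribution may depend on the action and on the entire current state. The outcome is the finished string, so there are $|\calY|^H$ outcomes.

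\begin{proposition}\label{prop:coverage}
In a construction task, suppose that $\mu\ge\kappa$. Suppose also that one step of $\mu$ from any state produces each pair $(y,e)$ with probability at least $\beta$. Then, for every $\nu$, some optimal policy has a $\kappa^{-1}\beta^{-4}$-covered route.
\end{proposition}

Call the task \emph{$\sigma$-noisy} if each transition is replaced, with probability $\sigma$, by a uniformly random pair $(y,e)$. Uniform play then satisfies the proposition with $\kappa=1/|\calA|$ and $\beta=\sigma/(|\calY||\calE|)$. Together with Theorem~\ref{thm:exo} and the first choice of $\calG$, this gives a result without a coverage assumption.

\begin{corollary}
Consider a $\sigma$-noisy construction task whose dynamics lie in a known finite set $\calP$. Suppose that it is observed through an arbitrary distractor, with a decoder in $\Phi$. Then
\[
\mathrm{poly}\big(H,|\calA|,|\calY|,|\calE|,1/\sigma,1/\varepsilon\big)\cdot\log(2|\Phi||\calP|/\delta)
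\]
reward-free episodes of uniform play give a policy with surprisal at most $\Sur^\star+\varepsilon$, with probability at least $1-\delta$. Here $\nu$ is the distribution of strings under uniform play.
\end{corollary}

\textbf{The gain over hindsight imitation can be exponential.} Let the symbols be bits and the working state be \emph{steady} or \emph{shaky}, starting steady. An action proposes a bit and chooses the next working state. A steady agent writes the proposed bit, and a shaky agent writes a random one. Uniform play satisfies Proposition~\ref{prop:coverage} with $\kappa=\beta=1/4$, and staying steady produces any string with certainty.

Under uniform play, both working states write uniform bits. Hence $w^\mu$ gives no credit for choosing to be steady, and imitating the hindsight distribution succeeds with probability $(3/4)^{H-1}$. Only a fraction $2^{-(H-1)}$ of the episodes write every bit while steady. For a fixed string, the usual concentrability coefficient of the optimal policy is at least $2^H$.

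\subsection{Action-level contributions are not enough.}

It is natural to hope that a model of COCOA's coefficients, together with coverage, would suffice. This fails even if the model leaves only one bit unknown.

\begin{theorem}\label{thm:lower}
For every $H\ge4$ there is a family of MDPs with horizon $H$, $2H$ actions, uniform $\mu$ and unfiltered data. It is indexed by a bit $\theta$ and by a coloring of tags that appear in the states, and has the following properties.
\begin{enumerate}
\item An optimal policy ignores the tags, depends only on $\theta$, and has a $64H$-covered route.
\item For every policy $\pi$ that ignores the tags, including $\mu$, the function $w^\pi$ is determined by $\theta$ wherever it is defined.
\item Any learner that uses at most $2^{H-4}$ episodes has expected surprisal at least $\Sur^\star+1/4$ on some member of the family. This holds even if it chooses its own actions.
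\end{enumerate}
\end{theorem}

In this family, the first action sets a bit that later states carry in an unreadable form. No later action affects the bit, so the later action-level coefficients do not depend on it. If the coloring lies in a known class $\Phi$, Theorem~\ref{thm:exo} solves the same problem with $\mathrm{poly}(H,1/\varepsilon)\log(2|\Phi|/\delta)$ episodes.

\section{Discussion}

We showed that data selected by their outcome can support near-optimal control in stochastic environments, with errors measured relative to the optimal success probability. The contributions are learned off-policy and bootstrapped across single transitions, and no reward is needed.

The assumptions limit the result in several ways. Realizability concerns a regularized saddle point, which depends on $C$, $\varepsilon$ and the data distribution. We do not claim that representing the contribution of an optimal policy alone is enough. The guarantee averages over the outcomes in the data, and does not cover a worst-case outcome. We also do not claim that the exponents in Eq.~\ref{eq:n} are optimal.

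Most importantly, we do not solve exploration. One would like to collect new data with $\pi_{\hat m}$ and repeat. Under distractors, however, $\pi_{\hat m}$ may depend on $\Xi$, and Theorem~\ref{thm:exo} then no longer applies to the new data. Extending that theorem to such behavior policies is a natural next step.

Related work separates skill from luck in order to reduce the variance of gradient or value estimates \cite{mesnard,pan}. Here luck is the quantity being minimized. Our game follows the linear-programming approach to offline RL \cite{zhan}, with the difference that the data are not distributed according to the transition kernel (App.~\ref{app:related}).

\textbf{Concluding remarks.} COCOA asks whether another action would have led to the same outcome. Asking this about entire policies turns contribution analysis into a method for control, with polynomial sample complexity under realizability and coverage.

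\newpage
\appendix
\part*{Supplementary Materials}

\section{Related work}\label{app:related}

Hindsight Credit Assignment \cite{hca} and COCOA \cite{cocoa} use action-level ratios to estimate on-policy gradients, and Hindsight-DICE \cite{hdice} estimates such ratios by a variational objective. Russo \cite{russo} shows that imitating successful actions is a conservative improvement step. Brun and Sun \cite{brun} study the convergence of repeating this step. We use one batch of data and compete with every covered policy.

Blier and Ollivier \cite{blier} prove that hindsight replay is unbiased in deterministic environments, and give unbiased updates for stochastic ones. USHER \cite{usher} and GTRL \cite{gtrl} correct the last factor of Eq.~\ref{eq:kernel} with learned goal densities or values. Unrolling Eq.~\ref{eq:recursion} gives the trajectory weights that underlie hindsight policy gradients \cite{rauber}. We treat that identity as a preliminary. Our contribution is the finite-sample guarantee from a single realizable pair.

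The closest analysis is that of Zhan et al.\ \cite{zhan}, from which we take the idea of assuming only that one regularized saddle point is realizable. Related objectives appear in \cite{reps} and, for goal-conditioned problems, in \cite{gofar,zhu}. The guarantees in \cite{zhan,zhu} are additive and assume that next states follow $p$. With unfiltered data, a reward signal and ordinary concentrability, the approach of \cite{zhan} can already tolerate distractors. Our results also apply when that coefficient is exponential, or when failures are missing. Proposition~\ref{prop:luck} is a form of the variational principle used in risk-sensitive control \cite{borkar} and in control as inference \cite{levine}.

For exogenous block MDPs, the guarantees for inverse models in \cite{ppe,lamb} assume nearly deterministic latent dynamics. The result of \cite{resets} allows stochastic dynamics but uses resets. The sample bounds in \cite{ppe,resets} grow with the number of latent states and, unlike ours, include exploration. Hiding a latent bit behind random tags, as in Theorem~\ref{thm:lower}, is a standard device in lower bounds \cite{foster,jia}.

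\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\subsection{Preliminaries}

Only the values of functions on the support of the data matter below. We use $0\log0=0$. The function $\psi$ is increasing, concave and continuously differentiable, with $\psi(y)\le y$. For $y>0$,
\begin{equation}\label{eq:fenchel}
\psi(y)=\max_{0\le M\le C}\Big\{M\log\frac yM+M\Big\},
\end{equation}
and the maximizer is $M=\min(y,C)=y\psi'(y)$. Hence $z\mapsto\psi(e^z)$ is convex and $C$-Lipschitz. It follows that $\ell$ is concave in $m$ and convex in $f$.

Eq.~\ref{eq:parameters} gives $\log(C/\alpha)=\Lambda+\log\Lambda\le2\Lambda-1$. Therefore
\begin{equation}\label{eq:constants}
H\log\frac C\alpha\le B,\qquad \alpha H\Big(1+\log\frac C\alpha\Big)\le\frac\varepsilon4 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:luck}}

\begin{proof}
Bayes' rule gives
\[
q^\pi(a\mid s,u)=\pi(a\mid s,u)\big(1+w^\pi(s,a,u)\big),\qquad
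q^\pi(s'\mid s,u,a)=p(s'\mid s,a)\,\frac{V^\pi(s',u)}{Q^\pi(s,a,u)} .
\]
The luck term and the credit term at time $t$ thus add up to $\log V^\pi(X_{t+1})-\log V^\pi(X_t)$. Summing over $t$, with $V^\pi(X_H)=1$, proves the identity. Each expected credit term is an average Kullback--Leibler divergence from $q^\pi(\cdot\mid x)$ to $\pi(\cdot\mid x)$, so it is nonnegative. Hence $\min_q\Luck(q)\le\Sur^\star$.

Conversely, given a route $q$, set $\pi(a\mid x)=q(a\mid x)$ on its support. Backward induction shows that $V^\pi>0$ there. Restrict the Bellman equation to this support and apply Jensen's inequality:
\[
\log V^\pi(X_t)\ge\E_q\left[\log\frac{p(S_{t+1}\mid S_t,A_t)\,V^\pi(X_{t+1})}{q(S_{t+1}\mid X_t,A_t)}\,\middle|\,X_t\right].
\]
Taking expectations under $q$ and summing over $t$ gives $\Sur(\pi)\le\Luck(q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:critic}}

\begin{proof}
For a function $F(x,a)$, write $\langle F\rangle=\sum_{t<H}\E\sum_a\mu(a\mid S_t)F(X_t,a)$. Put
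\[
r=\frac m{m^*},\qquad y_t=m^*(X_t,A_t)\,e^{\Delta_tf^*},\qquad M_t=\min(y_t,C).
\]
For $x=(s,u)$ at time $t$, define
\[
g(x,a)=\alpha+\frac{\E[M_t\mathbf 1\{A_t=a\}\mid X_t=x]}{\mu(a\mid s)}\;\ge\;\alpha .
\]
Then $\sum_t\E[M_tF(X_t,A_t)]=\langle(g-\alpha)F\rangle$ for every $F$.

\textbf{Optimality of $m^*$.} The derivative of $L(\cdot,f^*)$ at $m^*$ in the coordinate $(x,a)$ is
\[
\P(X_t=x)\,\mu(a\mid s)\,\Big(\frac{g(x,a)}{m^*(x,a)}-1\Big).
\]
Since $m^*$ is a maximizer with values in $[\alpha,C]$ and $g\ge\alpha$, we have $m^*=\min(g,C)$. So $g\ge m^*$. Wherever $g>m^*$, we have $m^*=C$ and therefore $\alpha/C\le r\le1$.

\textbf{The loss against $f^*$.} Concavity of $\psi$ gives $\psi(ry_t)\le\psi(y_t)+M_t(r-1)$, with $r$ evaluated at $(X_t,A_t)$. Thus
\[
L(m,f^*)-v\le\big\langle(g-\alpha)(r-1)+\alpha\log r-m^*(r-1)\big\rangle,
\]
which rearranges to
\begin{equation}\label{eq:against-star}
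v-L(m,f^*)\ge\big\langle\alpha(r-1-\log r)+(g-m^*)(1-r)\big\rangle .
\end{equation}

\textbf{The loss against any critic.} Choosing $M=M_t$ in Eq.~\ref{eq:fenchel} gives
\[
\psi\big(m(X_t,A_t)\,e^{\Delta_tf}\big)\ge\psi(y_t)+M_t\log r(X_t,A_t)+M_t\,\Delta_t(f-f^*).
\]
Consequently,
\[
L(m,f)-v\ge\big\langle g\log r-m^*(r-1)\big\rangle+\E\Big[(f-f^*)(X_0)+\sum_tM_t\,\Delta_t(f-f^*)\Big].
\]
The last expectation is the derivative of $L(m^*,\cdot)$ at its minimizer $f^*$ in the feasible direction $f-f^*$. It is therefore nonnegative, and
\begin{equation}\label{eq:against-any}
v-L(m,f)\le\big\langle m^*(r-1-\log r)+(g-m^*)\log(1/r)\big\rangle .
\end{equation}

We compare Eqs.~\ref{eq:against-star} and~\ref{eq:against-any} term by term. We have $m^*\le C$ and $r-1-\log r\ge0$. Wherever $g>m^*$, we also have $\log(1/r)\le(1-r)/r\le(C/\alpha)(1-r)$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

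We first relate the game to policies and to routes.

\begin{lemma}\label{lem:sound}
Every proposer $m$ satisfies $\min_fL(m,f)\le\Sur(\mu)-\Sur(\pi_m)+\alpha H\log C$.
\end{lemma}

\begin{proof}
Let $\bar m(x)=\sum_a\mu(a\mid s)\,m(x,a)$, so that $\pi_m/\mu=m/\bar m\in[\alpha/C,\,C/\alpha]$. By Eqs.~\ref{eq:recursion} and~\ref{eq:constants}, $f=\log\rho^{\pi_m}$ is a critic. For this critic, Eq.~\ref{eq:recursion} reads
\[
\E\big[m(X_t,A_t)\,e^{\Delta_tf}\mid X_t\big]=\bar m(X_t).
\]
Using $\psi(y)\le y$ and $m\le C$, we get $L(m,f)\le\E f(X_0)+\alpha H\log C$. Finally, $\E f(X_0)=\Sur(\mu)-\Sur(\pi_m)$.
\end{proof}

\begin{lemma}\label{lem:value}
Every $C$-covered route $q$ satisfies $v\ge\Sur(\mu)-\Luck(q)-\alpha H\big(1+\log(1/\alpha)\big)$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:kernel}, on the support of $q$,
\[
\frac{M^q(x,a,x')}{m^q(x,a)}=\frac{q(s'\mid x,a)}{p(s'\mid s,a)}\cdot\frac{V^\mu(x)}{V^\mu(x')} .
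\]
The last factor telescopes, so $\sum_t\E_q\log(M^q/m^q)=\Luck(q)-\Sur(\mu)$.

The function $m=\max(m^q,\alpha)$ is a proposer. Let $f$ be any critic. Since $M^q\le C$, we may choose $M=M^q$ in Eq.~\ref{eq:fenchel}. With $m\ge m^q$, this gives
\[
\E\,\psi\big(m(X_t,A_t)\,e^{\Delta_tf}\big)\ge\E_q\big[\Delta_tf-\log(M^q/m^q)\big]+1 .
\]
The pair $X_0$ has the same distribution under $q$ and $\P$, so $\sum_t\E_q\Delta_tf=-\E f(X_0)$. At each time, we also have $\E\sum_a\mu(a\mid S_t)\,m(X_t,a)\le1+\alpha$ and $\log m\ge\log\alpha$. Summing over $t$ shows that $L(m,f)$ is at least the claimed bound. As $f$ was arbitrary, so is $v$.
\end{proof}

Lemmas~\ref{lem:critic}, \ref{lem:sound} and~\ref{lem:value}, with Eq.~\ref{eq:constants}, now give a deterministic inequality. For every proposer $m$ and every $C$-covered route $q$,
\begin{equation}\label{eq:master}
\Sur(\pi_m)\le\Luck(q)+\frac\varepsilon4+\frac C\alpha\big(v-L(m,f^*)\big).
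\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\psi$-term in Eq.~\ref{eq:payoff} lies in $[0,\,C(1+2B)]$, and $\alpha\log m-m\in[-C-1,\,0]$. So $\ell$ lies in an interval of length at most $7HCB$. Let $\eta=\varepsilon^2/(32CH\Lambda)$. For $n$ as in Eq.~\ref{eq:n}, Hoeffding's inequality and a union bound give $|\hat L-L|\le\eta$ on $\calM\times\calF$ with probability at least $1-\delta$.

Replacing $m^*$ by $m^\circ$ changes $\ell$ by at most $H(C+\alpha+C)\zeta\le3CH\zeta$. Replacing $f^*$ by $f^\circ$ changes it by at most $(1+2CH)\zeta\le3CH\zeta$. On the event above,
\begin{align*}
L(\hat m,f^*)&\ge\hat L(\hat m,f^\circ)-\eta-3CH\zeta\\
&\ge\min_{f\in\calF}\hat L(m^\circ,f)-\eta-3CH\zeta\\
&\ge\min_{f\in\calF}L(m^*,f)-2\eta-6CH\zeta\;\ge\;v-2\eta-6CH\zeta .
\end{align*}
The second line uses the definition of $\hat m$. Since $C/\alpha=8CH\Lambda/\varepsilon$, the last term of Eq.~\ref{eq:master} is at most $\varepsilon/2+\varepsilon/4$. This proves Eq.~\ref{eq:guarantee}. The statement about policies follows from Proposition~\ref{prop:luck}.
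\end{proof}

\subsection{Proof of Proposition~\ref{prop:sgd}}

\begin{proof}
We have $y\psi'(y)\le C$ and $m\ge\alpha$. The gradients of $\ell$ in the proposer and critic parameters thus have norms at most $H(C/\alpha+1)$ and $1+2HC$. Both are at most $G=3HC/\alpha$.

We use the standard regret bound for projected gradient descent \cite{zinkevich}. Take any $n$ convex losses with gradients bounded by $G$, on a convex set of diameter $R$. With step size $R/(G\sqrt n)$, the regret is at most $RG\sqrt n$.

The iterates $(m_i,f_i)$ are independent of the $i$th trajectory. Comparing the two players with $f^*$ and $m^*$ therefore gives
\[
\E\sum_iL(m_i,f^*)\ge\E\sum_iL(m_i,f_i)-RG\sqrt n\ge\E\sum_iL(m^*,f_i)-2RG\sqrt n\ge nv-2RG\sqrt n .
\]
By concavity, the average proposer $m_{\mathrm{av}}$ satisfies $\E[v-L(m_{\mathrm{av}},f^*)]\le2RG/\sqrt n$. Eq.~\ref{eq:master} gives the claim once $\sqrt n\ge4RGC/(\varepsilon\alpha)$.
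\end{proof}

\subsection{Proof of Proposition~\ref{prop:behavior}}

\begin{proof}
Using $\hat\mu$ changes the expected payoff by at most $(C+1)\iota\le2C\iota$. The bound on $v-L(\hat m,f^*)$ thus grows by $4C\iota$, which adds $4C^2\iota/\alpha$ to the error.

It remains to adapt Lemma~\ref{lem:sound} to the policy $\pi\propto\hat\mu m$. Now $\pi/\mu\in[\kappa\alpha/C,\,C/(\kappa\alpha)]$, so $f=\log\rho^\pi$ is a critic for the enlarged $B$. Let $m'=m\hat\mu/\mu$. The Lipschitz property of $\psi(e^z)$ gives
\[
\psi(me^{\Delta_tf})\le m'e^{\Delta_tf}+C\,|\log(\hat\mu/\mu)|\le m'e^{\Delta_tf}+\frac C\kappa\|\hat\mu-\mu\|_1 .
\]
By Eq.~\ref{eq:recursion},
\[
\E[m'e^{\Delta_tf}\mid X_t]=\sum_a\hat\mu m\le\sum_a\mu m+C\|\hat\mu-\mu\|_1 .
\]
So Lemma~\ref{lem:sound} holds for $\pi$ with an additional error of at most $2C\iota/\kappa$.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

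\subsection{Proof of Theorem~\ref{thm:exo}}

\begin{proof}
Consider the full MDP with states $S_t=(Z_t,\Xi)$ for $t\ge1$. The learner need not observe these states, because $\mu$ and the members of $\calM$ and $\calF$ depend on them only through $O_t$.

The behavior policy ignores $\Xi$, and selection depends only on $U$. So $\Xi$ is independent of the latent trajectory and the actions under $\P$. Write $m_\xi$ and $f_\xi$ for the latent functions obtained by fixing $\Xi=\xi$. Then
\[
L_{\mathrm{full}}(m,f)=\E_\Xi\,L_{\mathrm{latent}}(m_\Xi,f_\Xi).
\]
Let $(m^*,f^*)$ be a latent saddle point with value $v$, viewed as a pair of functions that ignore $\xi$. The display gives $L_{\mathrm{full}}(m,f^*)\le v\le L_{\mathrm{full}}(m^*,f)$ for all proposers and critics of the full MDP. So this pair is a saddle point of the full game. Since $\Phi$ contains the true decoder, $\calM$ and $\calF$ are realizable.

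A latent route lifts to the full MDP by drawing $\Xi$ independently from its true distribution. This changes neither its luck nor the ratios in Definition~\ref{def:route}. Theorem~\ref{thm:main} now gives the first claim. For each fixed $\xi$, the full MDP is a copy of the latent one, so the optimal success probabilities agree.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coverage}}

\begin{proof}
Fix a string $u$ and drop it from the value functions. Call a state \emph{consistent} if its symbols form a prefix of $u$. Write $p^\mu$ for the one-step kernel of $\mu$.

If $s$ and $\tilde s$ are consistent at the same time $t<H$, then
\[
V^\mu(s)\ge\beta\sum_{s'}V^\mu(s')\ge\beta V^\mu(\tilde s),
\]
where the sum runs over the consistent states at time $t+1$. The bound $V^\mu(s)\ge\beta V^\mu(\tilde s)$ also holds at time $H$. For consistent $s,s'$ at consecutive times, it follows that
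\[
V^\mu(s)\le\max_{s''}V^\mu(s'')\le V^\mu(s')/\beta,
\]
where $s''$ ranges over the states at the time of $s'$. By Eq.~\ref{eq:kernel}, $\P(S_{t+1}=s'\mid S_t=s,U=u)\ge\beta^2$. Every consistent state thus has probability at least $\beta^2$ given $U=u$. Hence $q(X_t=x)/\P(X_t=x)\le\beta^{-2}$ for every route $q$, and $m^q\le\kappa^{-1}\beta^{-2}$.

Let $\pi^\star$ be optimal from every state, and let $q$ be its route. Optimality gives $V^\star(s)\ge p^\mu(s'\mid s)V^\star(s')\ge\beta V^\star(s')$. Therefore
\[
M^q(x,a,x')=\frac{q(X_t=x)}{\P(X_t=x)}\cdot\frac{\pi^\star(a\mid x)}{\mu(a\mid s)}\cdot\frac{V^\star(s')}{V^\star(s)}\cdot\frac{V^\mu(s)}{V^\mu(s')}\le\frac1{\kappa\beta^4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Construction.} Let $K=2H$, and let both actions and symbols range over $\{0,\dots,K-1\}$. Let $N=32H4^H$. For each time $1\le t<H$, a coloring splits $2N$ tags into two halves, with colors $0$ and $1$.

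The first action sets a hidden bit $b_1=(a_0+\theta)\bmod2$. At time $1\le t<H$, the state consists of the symbols $y_1,\dots,y_{t-1}$, a fresh fair coin $c_t\in\{\text{obey},\text{slip}\}$, and a fresh uniform tag of color $b_t$.
\begin{itemize}
\item If $c_t=\text{obey}$, then $y_t=a_t$ and $b_{t+1}=b_t$.
\item If $c_t=\text{slip}$, then $y_t$ and $b_{t+1}$ are independent and uniform.
\end{itemize}
The final state and outcome is $(y_1,\dots,y_{H-1},b_H)$. Write a commanded outcome as $u=(u_1,\dots,u_{H-1},u_H)$.

\textbf{Optimal policy.} Actions after the first have no effect on the coins, bits or tags. Given these, any policy writes the commanded symbols with probability at most $K^{-\#\text{slips}}$. Equality holds for $a_t=u_t$. Put
\[
r_0=2^{-(H-1)},\qquad r_1=r_0(1+1/K)^{H-1}\le2r_0 .
\]
If $a_0+\theta\equiv u_H\pmod2$, the best success probability is $(r_1+r_0)/2$. Otherwise it is $(r_1-r_0)/2$, which is at most a third as large. So choosing $a_0$ with the correct parity and then $a_t=u_t$ is optimal. A policy $\pi$ that picks the correct parity with probability $\lambda_\theta(u)$ satisfies
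\begin{equation}\label{eq:parity}
\log\frac{V^\star(s_0,u)}{V^\pi(s_0,u)}\ge\frac23\big(1-\lambda_\theta(u)\big).
\end{equation}

\textbf{Coverage.} The optimal policy and $\mu$ both ignore the tags. Given the other variables, the tags thus have the same distribution in the optimal route and in the data, and they cancel from both ratios.

Under $\mu$, the symbols are independent of the coins and bits, and each pair $(c_t,b_t)$ is uniform. Each possible value of $(c_t,b_t,c_{t+1},b_{t+1})$ has probability at least $1/16$. Given any $(c_t,b_t)$, the probability of $b_H=u_H$ is either zero or at least $1/4$, while unconditionally it is $1/2$. Conditioning on $U=u$ therefore multiplies these probabilities by zero or by at least $1/2$. Given these variables, each possible action has probability at least $1/K$. The first and last transitions involve fewer coins and bits, and satisfy the same overall bound.

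Hence, given $U=u$ and without the tags, each possible state has probability at least $1/8$. Each possible transition has probability at least $1/(32K)$. This gives $m^q\le8K$ and $M^q\le32K=64H$, which proves the first claim.

\textbf{Coefficients.} Consider a state at time $t\ge1$ where $w^\pi$ is defined. If it is a slip state, then $w^\pi=0$. If it is an obey state, then $1+w^\pi(s,a,u)=\mathbf 1\{a=u_t\}/\pi(u_t\mid s,u)$. At time $0$, the success probabilities of a policy that ignores the tags do not depend on the coloring. This proves the second claim.

\textbf{Indistinguishability.} Draw the colorings independently and uniformly, and let the learner use $n\le2^{H-4}$ episodes. Condition on everything generated so far, including the hidden bits but not the coloring. The next tag repeats an earlier tag of its time step with probability at most $n/N$. Otherwise it is uniform on the unused tags, by symmetry. Its distribution is thus within $2n/N$ of uniform in total variation.

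The whole interaction is therefore within $2n^2H/N$ of an idealized one, in which all tags are independent and uniform. In the idealized interaction, $\theta$ affects what the learner sees only in an episode with no slip. Such an episode has probability $2^{-(H-1)}$, whatever the learner does. The learner's views under $\theta=0$ and $\theta=1$ are thus within total variation distance
\[
n2^{-(H-1)}+4n^2H/N\le1/4 .
\]
Since $\lambda_0(u)+\lambda_1(u)=1$, the expectation of $1-\lambda_\theta(u)$ is at least $3/8$ for uniform $\theta$ and every $u$. By Eq.~\ref{eq:parity}, the expected excess surprisal is at least $1/4$ on average over the family. It is therefore at least $1/4$ for some member.
\end{proof}

\end{document}
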